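\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newtheorem{mylemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sfm}{\mathsf{m}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Moment-based estimation is optimal in polynomial time for dense random intersection graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A dense binomial random intersection graph on $n$ nodes is a union of $m$ overlapping cliques. This paper determines how accurately $m$ can be estimated from one observed graph. An estimator based on the numbers of links, 2-stars and triangles finds $m$ exactly for $m\ll n$, and has a normal error of order $(m/n)^{3/2}$ for $n\ll m\ll n^3$. For $m=n^\gamma$ with $1<\gamma<2$ this is far from the statistical limit, because $m$ can be found without error in quasi-polynomial time. We prove that the moment estimator is nevertheless asymptotically minimax among all polynomial-time estimators, including the constant, if the graph contains background links of any fixed positive density and the planted clique hypothesis holds at that density. The reason is a computational form of local asymptotic normality: to a polynomial-time algorithm the model looks like a Gaussian location family in which the moment estimator is sufficient. Without background links and without any hypothesis, the same variance bound holds for all polynomials of bounded degree. For attributes of unequal popularity, we find the sample size at which each moment of the popularity distribution becomes detectable in polynomial time.
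\end{abstract}

\keywords{random intersection graph, moment estimator, overlapping communities, asymptotic efficiency, planted clique, statistical--computational gap}

\section{Introduction}

In a random intersection graph \cite{KSS}, each of $n$ nodes receives each of $m$ attributes with probability $p$, and the nodes sharing an attribute form a clique, called a community. Only the union of the cliques is observed. The likelihood is a sum over all clique covers of the graph, so it is natural to fit the model by counting small subgraphs instead. Karjalainen and Leskel\"a \cite{KL} showed that links, 2-stars and triangles give consistent estimators in a sparse regime, and compared their estimators in terms of accuracy and running time. The approach was extended to thinned communities in \cite{KLL}.

This raises the question of what the method of moments loses, and whether another fast method could do better. The question is most pressing when communities overlap so heavily that they cannot be read off from the graph. We therefore study the number of communities $m$ in the dense regime, where a node belongs to about $\sqrt m$ communities.

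For $m=n^\gamma$ with $1<\gamma<2$, we show that a moment estimator built from the three counts of \cite{KL} has a normal error with variance
\[
 \sigma^2 \ = \ 24\left(\frac{\rho}{(1-\rho)\,np^2}\right)^3,
\]
where $\rho$ is the link density. The loss is large: $\sigma$ grows like a power of $n$, whereas an algorithm running in time $n^{O(\log n)}$ returns $m$ exactly. Our main result is that no polynomial-time estimator reduces this error, even by a constant factor. This result assumes the planted clique hypothesis and a positive density of independent background links. For the pure intersection graph we prove the same variance bound unconditionally, for all polynomials of bounded degree.

Earlier work on the dense model concerns detection and recovery. Brennan, Bresler and Nagaraj \cite{BBN} located the threshold $m\approx n^3$ for distinguishing it from an Erd\H{o}s--R\'enyi graph. They used the signed triangles of Bubeck et al.\ \cite{BDER}, who had also applied these to the dimension of a random geometric graph. Identifiability of the communities was studied in \cite{NRS} and by G\"obel, Ruff and Schiller \cite{GRS}. The latter recover communities of size $\gg\sqrt{n\log n}$ in polynomial time, and deduce hardness of recovery below $\sqrt n$ from the planted clique hypothesis. For counting disjoint communities, lower bounds against low-degree polynomials are given in \cite{RSWY,SGSW}, and \cite{RSWY} asks whether such bounds can be derived from planted clique. We do this for overlapping communities.

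Two works on exact constants are closest in spirit. Moitra and Wein \cite{MW} found the best error rates of fast tests in the spiked Wigner model, assuming a strengthened low-degree conjecture. Nagda and Raghavendra \cite{NR}, building on \cite{HS}, derived from the planted clique hypothesis the optimal advantage for detecting one clique in an Erd\H{o}s--R\'enyi graph. Our Lemma~\ref{lem:Tail} is a rooted version of their amplification argument. Used on its own, that argument treats only the background links as noise and gives a constant which degenerates with their density. The main new step, Theorem~\ref{the:Score}, shows that the hidden communities also act as noise, and identifies the score function that a fast algorithm perceives. We are not aware of an earlier determination of the exact polynomial-time estimation risk in a network model where it differs from the unrestricted risk.

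Section~\ref{sec:Model} defines the model and the computational setting. Section~\ref{sec:Results} states the results, Section~\ref{sec:Proofs} proves them, and Section~\ref{sec:Conclusions} lists what remains open.

\section{Model description}
\label{sec:Model}

\subsection{Binomial random intersection graph with background links}
The graph $G=G(n,m,p,q)$ has node set $[n]=\{1,\dots,n\}$ and link indicators
\[
 A_{ij} \ = \ 1-(1-X_{ij})\prod_{k=1}^m(1-B_{ik}B_{jk}),
\]
where the $B_{ik}$ and $X_{ij}$ are independent Bernoulli variables with means $p$ and $q$, respectively. Node $i$ has attribute set $V_i=\{k:B_{ik}=1\}$, and attribute $k$ defines the community $W_k=\{i:B_{ik}=1\}$. The Erd\H{o}s--R\'enyi graph $X$ is called the background. The model of \cite{KSS,KL} is the case $q=0$, and the general case is the model of \cite{GRS}.

Throughout, $q\in[0,1)$ is fixed and known, while $m$ and $p$ are both unknown. The subgraph induced by $n_0$ nodes chosen independently of $G$ is distributed as $G(n_0,m,p,q)$. Hence $n$ may also be read as the number of sampled nodes.

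\subsection{Dense and intermediate parameter regimes}
We consider sequences of parameters and write $a\ll b$ for $a/b\to0$. The \emph{dense regime} is defined by
\begin{equation}
 \label{eq:Dense}
 n\gg1,\qquad m\gg1,\qquad mp^2\to c\in(0,\infty).
\end{equation}
The link density $\rho=1-(1-q)(1-p^2)^m$ then has a limit in $(0,1)$. We put
\begin{equation}
 \label{eq:Sigma}
 \eta=p\sqrt n,\qquad \sigma=\sqrt{24}\,\Big(\frac{\rho}{1-\rho}\Big)^{3/2}\eta^{-3},
\end{equation}
so that $\sigma$ has order $(m/n)^{3/2}$. In the \emph{intermediate regime} we assume \eqref{eq:Dense} and
\begin{equation}
 \label{eq:Inter}
 n^{1+\epsilon}\ll m\ll n^2\qquad\text{for some }\epsilon>0.
\end{equation}
The mean community size $np$ then diverges, but is polynomially smaller than $\sqrt n$.

\subsection{Tractable statistics}
A test or an estimator is \emph{tractable} if it is computed by a Boolean circuit of size polynomial in $n$ with access to independent coins. Estimators are output in fixed-point binary notation. The coins may have arbitrary biases, since rounding these to $n$ digits has an exponentially small effect. A function $f$ from graphs to $[-1,1]$ is tractable if it is the expected output of such a circuit with values in $\{-1,1\}$. Products of tractable functions are tractable. So is every $[-1,1]$-valued function of the numbers of links, 2-stars and triangles, because it is described by a table of polynomial size.

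For $0<q<1$, the \emph{planted clique hypothesis} $\PC_q$ is the following statement (cf.\ \cite{HWX}). For every $\epsilon>0$, every $s\le n^{1/2-\epsilon}$ and every tractable $f$,
\[
 \E f\big(X\cup\tbinom S2\big)-\E f(X)\ \to\ 0,
\]
where $S$ is a uniformly random set of $s$ nodes, independent of $X$. Adding random links shows that $\PC_{1/2}$ implies $\PC_q$ for all $q\ge1/2$.

All statements below concern arbitrary sequences of parameters and circuits. Their error terms are therefore uniform over circuits whose size is bounded by a fixed polynomial, and over parameters asymptotic to a given sequence.

\section{Main results}
\label{sec:Results}

\subsection{Moment estimator of the number of communities}
Let $\hat u_1,\hat u_2,\hat u_3$ be the numbers of links, 2-stars and triangles in the complement of $G$, each divided by the corresponding number in the complete graph. They are affine functions of the same three counts in $G$. Their means are
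\begin{gather*}
 u_1=(1-q)(1-p^2)^m,\qquad u_2=(1-q)^2(1-2p^2+p^3)^m,\\
 u_3=(1-q)^3(1-3p^2+2p^3)^m.
\end{gather*}
Hence
\begin{equation}
 \label{eq:Moments}
 \alpha:=\log\frac{1-q}{u_1}=m\,a(p),\qquad
 \beta:=\log\frac{u_2^3}{u_1^3u_3}=m\,b(p),
\end{equation}
where $a(p)=-\log(1-p^2)$ and
\[
 b(p)=\log\frac{(1-2p^2+p^3)^3}{(1-p^2)^3(1-3p^2+2p^3)}=p^3+O(p^4).
\]
The function $b/a$ is increasing on some interval $(0,p_*)$. Define $\hat\alpha,\hat\beta$ by replacing $u_r$ with $\hat u_r$. Let $\hat p\in(0,p_*)$ solve $b(\hat p)/a(\hat p)=\hat\beta/\hat\alpha$, and set
\[
 \hat m \ = \ \hat\alpha/a(\hat p).
\]
If this is not defined, set $\hat m=0$. The counts can be found in $O(n^3)$ time.

\begin{theorem}
\label{the:Moment}
Consider the dense regime \eqref{eq:Dense}.
\begin{enumerate}[(i)]
\item If $m\ll n$, then the integer nearest to $\hat m$ equals $m$ with high probability.
\item If $n\ll m\ll n^3$, then $(\hat m-m)/\sigma$ is asymptotically standard normal.
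\end{enumerate}
\end{theorem}

\subsection{Exact counting in quasi-polynomial time}
Call two $s$-cliques of $G$ adjacent if they share at least $s/2$ nodes, and let $\check m$ be the number of resulting connected components. This is a form of clique percolation \cite{PDFV}. The next result is a variant of \cite[Theorem 1.7]{GRS}, which in this range of $m$ restricts the density. We include a short proof for all densities.

\begin{theorem}
\label{the:Exact}
Consider the intermediate regime \eqref{eq:Inter} with $m\ll n^2/\log^2n$. If $s=\lceil C\log n\rceil$ and $C=C(c,q)$ is large enough, then $\check m=m$ with high probability. The estimator $\check m$ is computable in time $n^{O(\log n)}$.
\end{theorem}

\subsection{Optimality in polynomial time}
We vary the number of communities while keeping $mp^2$ fixed. For an integer $j$, let $\pr_j$ and $\E_j$ refer to $G(n,m_j,p_j,q)$, where
\[
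 m_j=m+j,\qquad p_j=p\sqrt{m/m_j},
\]
and write $\hat Z=(\hat m-m)/\sigma$. If $j/\sigma\to h$, then in the intermediate regime the law of $\hat Z$ under $\pr_j$ tends to $N(h,1)$, by Theorem~\ref{the:Moment}. The following theorem says that tractable functions behave as if the likelihood ratio of $\pr_j$ and $\pr_0$ were that of $N(h,1)$ and $N(0,1)$, evaluated at $\hat Z$.

\begin{theorem}
\label{the:LAN}
Consider the intermediate regime \eqref{eq:Inter} with $q>0$, and assume $\PC_q$. If $j/\sigma\to h\in\mathbb R$, then for every tractable $f$ and every constant $M$,
\begin{equation}
 \label{eq:LAN}
 \E_j\big[f\,1(|\hat Z|\le M)\big] \ = \ \E_0\big[f\,1(|\hat Z|\le M)\,e^{h\hat Z-h^2/2}\big]+o(1).
\end{equation}
\end{theorem}

Tractability is essential here. Under the conditions of Theorem~\ref{the:Exact}, the laws $\pr_j$ and $\pr_0$ are asymptotically singular for every $j\ne0$.

Formula \eqref{eq:LAN} yields polynomial-time versions of the H\'ajek--Le Cam minimax theorem and of the Neyman--Pearson bound; see \cite{vdV} for the classical ones. Let $\xi$ be standard normal, with distribution function $\Phi$ and density $\varphi$.

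\begin{theorem}
\label{the:Minimax}
Consider the intermediate regime \eqref{eq:Inter} with $q>0$, and assume $\PC_q$.
\begin{enumerate}[(i)]
\item For every tractable estimator $\tilde m$ and every continuous nondecreasing loss function $\ell\ge0$,
\[
 \lim_{\Lambda\to\infty}\ \liminf_{n\to\infty}\ \max_{|j|\le\Lambda\sigma}\E_j\,\ell\Big(\frac{|\tilde m-m_j|}{\sigma}\Big)\ \ge\ \E\,\ell(|\xi|).
\]
For bounded $\ell$, the moment estimator $\hat m$ attains equality.
\item If $j/\sigma\to h$, then the error probabilities of every tractable test between $\pr_0$ and $\pr_j$ have sum at least $2\Phi(-|h|/2)-o(1)$. This is attained by comparing $\hat m$ with $m+j/2$.
\end{enumerate}
\end{theorem}

The competing estimators may depend on the centre $(m,p)$ of the window, whereas $\hat m$ does not. The bound depends on $q$ only through the total density $\rho$, so it does not deteriorate when the background is faint.

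\subsection{Optimality among subgraph counts}
The next result needs no hypothesis and includes the pure intersection graph. It covers all linear combinations of counts of subgraphs of bounded size, with coefficients that may depend on $(n,m,p)$.

\begin{theorem}
\label{the:Poly}
Consider the intermediate regime \eqref{eq:Inter} with any $q\in[0,1)$. Every polynomial $f$ of bounded degree in the link indicators satisfies
\[
 \Var_0(f)\ \ge\ (1-o(1))\,\sigma^2\,(\E_1f-\E_0f)^2,
\]
and for every constant $\Lambda>0$,
\[
 \max_{0\le j\le\Lambda\sigma}\E_j(f-m_j)^2\ \ge\ (1-o(1))\Big(\frac{\Lambda}{\Lambda+2}\Big)^2\sigma^2.
\]
\end{theorem}

\subsection{Attributes of unequal popularity}
Let $\pi$ be a distribution with bounded support in $[0,\infty)$ and moments $\pi_r$. Define $G(n,m,\pi,q)$ by drawing independent weights $w_1,\dots,w_m$ from $\pi$ and giving $B_{ik}$ mean $w_km^{-1/2}$.

\begin{theorem}
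\label{the:Weights}
Let $\pi\ne\pi'$ be two such distributions with $\pi_2=\pi'_2$, and let $r\ge3$ be the smallest order above two for which $\pi_r\ne\pi'_r$. Assume that $1\ll m\le n^{O(1)}$.
\begin{enumerate}[(i)]
\item If $n\gg m^{1-2/r}$, then a tractable test distinguishes $G(n,m,\pi,q)$ from $G(n,m,\pi',q)$ with vanishing error probabilities.
\item If $n\ll m^{1-2/r}$, $q>0$, and $\PC_q$ holds, then the error probabilities of every tractable test have sum $1-o(1)$.
\end{enumerate}
\end{theorem}

Thus for $m=n^\gamma$ with $\gamma>1$, a fast algorithm sees only the moments of order at most $2\gamma/(\gamma-1)$. In particular, if $1<\gamma<2$ and $\pi$ is unknown, it cannot approximate the number of nonempty communities within any constant factor, even though they all have sizes of the same order.

To see this, fix $\delta\in(0,1)$. Let $\pi'$ have mass $1-\delta$ at zero and density $\delta$ on $[1,2]$. Obtain $\pi$ by moving the atom to a small positive point, and adding a small polynomial to the density so that the total mass and the moments of order at most $2\gamma/(\gamma-1)$ are unchanged. With high probability the two graphs have $(\delta+o(1))m$ and $m$ nonempty communities, and (ii) applies.

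\section{Proofs}
\label{sec:Proofs}

A graph $H$ is identified with its set of links. We write $V(H)$ for the set of nodes covered by these links, $v(H)=|V(H)|$, and
\[
 \bar A_H=\prod_{e\in H}(1-A_e),\qquad \chi_H=\prod_{e\in H}(A_e-\rho).
\]
The $L^2$ norm is denoted by $\|\cdot\|$.

\subsection{Projections of subgraph counts}
Let $E_i$ be the conditional expectation which integrates out $V_i$ and all $X_{ij}$, $j\ne i$. These are commuting orthogonal projections. Hence the projections
\[
 \Pi_I=\prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i,\qquad I\subset[n],
\]
are mutually orthogonal. Write $Y^{(r)}=\sum_{|I|=r}\Pi_IY$. If $Y$ is the average over node triples $I$ of a symmetric function $t_I$ of the induced subgraph, then $Y-\E Y=Y^{(1)}+Y^{(2)}+Y^{(3)}$ and
\begin{equation}
 \label{eq:Hoeffding}
 \|Y^{(r)}\|=O\big(n^{-r/2}\|\Pi_{[r]}t_{[3]}\|\big).
\end{equation}
Define $y_H=\Pi_{V(H)}\chi_H$ and
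\begin{equation}
 \label{eq:Z}
 Z \ = \ -\Big(\tbinom n3\rho^3(1-\rho)^3\Big)^{-1/2}\sum_{H\text{ triangle}}y_H .
\end{equation}

\begin{mylemma}
\label{lem:Local}
In the dense regime, the following hold for graphs $H$ of bounded size.
\begin{enumerate}[(i)]
\item The law of $(A_e)_{e\in H}$ is within total variation distance $O(p)$ of that of independent Bernoulli variables with mean $\rho$.
\item $\|y_H-\chi_H\|=O(p^{1/2})$.
\item All moments of $Z$ converge to those of the standard normal law.
\end{enumerate}
\end{mylemma}
\begin{proof}
For $F\subset H$ we have
\[
 \E\bar A_F=(1-q)^{|F|}(1-|F|p^2+O(p^3))^m=(1-\rho)^{|F|}+O(p),
\]
and (i) follows by inclusion--exclusion. If $H'$ is obtained from $H$ by replacing $i\in V(H)$ with a new node, then $\|E_i\chi_H\|^2=\E\chi_H\chi_{H'}=O(p)$ by (i). This gives (ii).

Expand $\E Z^r$ as a sum over $r$-tuples of triangles. A term vanishes if some node lies in exactly one of the triangles. The $y_H$ are bounded, so tuples covering fewer than $3r/2$ nodes contribute $o(1)$. In the remaining tuples each node lies in exactly two triangles. By (i) and (ii), the expected product of the $y_H$ is then $o(1)$ unless each link also lies in two triangles, which forces the triangles to coincide in pairs. Each pairing of $[r]$ contributes $1+o(1)$ in total.
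\qed
\end{proof}

\begin{mylemma}
\label{lem:Linear}
In the dense regime with $m\ll n^3$,
\[
 \hat m-m \ = \ \sigma\,(Z+o_{\pr}(1))+O_{\pr}(\eta^{-1}+\eta^{-2}).
\]
\end{mylemma}
\begin{proof}
Solving \eqref{eq:Moments} gives $m=\sfm(\alpha,\beta)=\alpha^3\beta^{-2}w(\beta/\alpha)$, where $w$ is analytic near zero and $w(0)=1$. At the true parameters the partial derivatives satisfy $\sfm_\alpha=O(p^{-2})$ and $\sfm_\beta\sim-2p^{-3}$. Put $\xi_r=\hat u_r/u_r-1$. The linear approximations of $\hat\alpha-\alpha$, $\hat\beta-\beta$ and $\hat m-m$ are, respectively,
\[
 -\xi_1,\qquad T=-3\xi_1+3\xi_2-\xi_3,\qquad Y=\sfm_\beta T-\sfm_\alpha\xi_1.
\]
With $u_0=1$, the statistic $T$ is the average over triples $I$ of
\begin{equation}
 \label{eq:Kernel}
 t_I=\sum_{F\subset\binom I2}(-1)^{|F|}\frac{\bar A_F}{u_{|F|}}
 =(1-\rho)^{-3}\chi_{\binom I2}+O(p).
\end{equation}

\emph{First order.} For $F\subset\binom{[3]}2$, independence of the attributes gives
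\begin{equation}
 \label{eq:First}
 \frac{\E(\bar A_F\mid V_1)}{u_{|F|}}=\prod_{k=1}^m\big(1+\zeta_F(B_{1k}-p)\big),\qquad
 \zeta_F=-p\deg_F(1)+O(p^2).
\end{equation}
The part of degree $l$ in the variables $B_{1k}-p$ has squared norm at most $(mp)^l\zeta_F^{2l}\le(Cp)^l$. Adding the pair $23$ to $F$ reverses the sign in \eqref{eq:Kernel} and changes $\zeta_F$ by $O(p^2)$. Hence the part of degree $l$ of $\E(t_{[3]}\mid V_1)$ has squared norm at most $p^2(C'p)^l$. Therefore
\begin{equation}
 \label{eq:FirstNorms}
 \|\xi_r^{(1)}\|=O(p^{1/2}n^{-1/2}),\qquad \|T^{(1)}\|=O(p^{3/2}n^{-1/2}),
\end{equation}
and both bounds gain a factor $p^{1/2}$ when the parts of degree one are removed.

The part of degree one of $Y^{(1)}$ is the projection of $Y$ on $\Sigma=\sum_{i,k}(B_{ik}-p)$. Since $\E\xi_r\Sigma=p(1-p)\frac{\partial}{\partial p}\log u_r$,
\[
 \E Y\Sigma=p(1-p)\frac{\partial}{\partial p}\sfm\big(ma(p),mb(p)\big)=0.
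\]
It follows that $\|Y^{(1)}\|=O(p^{-1}n^{-1/2})=O(\eta^{-1})$.

\emph{Second order.} Let $g_i=E_3\bar A_{i3}/u_1=(1-q)(1-p)^{|V_i|}/u_1$ for $i=1,2$. Since $E_3(\bar A_{13}\bar A_{23})=(1-q)^2(1-p)^{|V_1\cup V_2|}$, we obtain
\[
 E_3t_{[3]}=(1-\bar A_{12}/u_1)(1-g_1)(1-g_2)+O\big(p+p|V_1\cap V_2|\big).
\]
The $g_i$ are independent, and $\|1-g_i\|^2=O(p)$ by \eqref{eq:First}. So $\|E_3t_{[3]}\|=O(p)$. By \eqref{eq:Hoeffding}, $\|T^{(2)}\|=O(p/n)$ and $\|\xi_r^{(2)}\|=O(1/n)$. Thus $\|Y^{(2)}\|=O(\eta^{-2})$.

\emph{Third order.} We have $\xi_1^{(3)}=0$. Hence \eqref{eq:Sigma}, \eqref{eq:Hoeffding}, \eqref{eq:Z} and \eqref{eq:Kernel} give $Y^{(3)}=\sfm_\beta T^{(3)}=\sigma(Z+o_{\pr}(1))$.

\emph{Remainders.} The bounds above show that $\xi_r^2=O_{\pr}(p/n+n^{-2})$. Linearising the logarithms therefore costs
\[
 p^{-3}O_{\pr}(p/n+n^{-2})=O_{\pr}(\eta^{-2}+\sigma n^{-1/2}).
\]
The relative errors of $\hat\alpha$ and $\hat\beta$ are $O_{\pr}(\delta)$, where $\delta=p^{1/2}n^{-1/2}+n^{-1}+p^{-1}n^{-3/2}\to0$. So $\hat m=\sfm(\hat\alpha,\hat\beta)$ with high probability, and linearising $\sfm$ costs $O_{\pr}(m\delta^2)=O_{\pr}(\eta^{-1}+\eta^{-2}+\sigma^2/m)$. Finally, $\sigma\ll m$ because $m\ll n^3$.
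\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Moment}]
If $m\ll n$, then $\eta\to\infty$ and Lemma~\ref{lem:Linear} gives $\hat m-m=o_{\pr}(1)$. If $n\ll m\ll n^3$, then $\eta\to0$ and $(\hat m-m)/\sigma=Z+o_{\pr}(1)$. Now apply Lemma~\ref{lem:Local}(iii).
\qed
\end{proof}

\subsection{Cliques of logarithmic size}
\begin{proof}[of Theorem~\ref{the:Exact}]
With high probability every community has at least $s$ nodes, because $np\gg\log n$. With high probability no two communities share $b$ nodes, where $b$ is a constant such that $m^2(np^2)^b\to0$. We claim that with high probability every $s$-clique has at least $0.9s$ nodes in one community.

Fix a set $U$ of $s$ nodes, put $x_k=|W_k\cap U|$, and call $k$ heavy if $x_k\ge3$. With $z=n^{1/3}$,
\[
 \E z^{\sum_k(x_k-2)_+}\le(1+2(sp)^3z)^m=1+o(1).
\]
Outside an event of probability $2n^{-2s}$ we thus have $\sum_k(x_k-2)_+\le6s$, and the heavy $x_k$ have sum at most $18s$.

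Condition on the set of heavy attributes and on their traces on $U$. Suppose that these traces have total size at most $18s$, pairwise intersections smaller than $b$, and sizes below $0.9s$. Those of size at most $s/1000$ cover at most $0.018s^2/2$ pairs. There are boundedly many others, so their total size is at most $s+O(1)$, and they cover at most $(0.9+o(1))s^2/2$ pairs. At least $s^2/25$ pairs of $U$ remain uncovered.

The other attributes are conditionally independent. Each covers at most one pair of $U$, and covers a given pair with probability at most $2p^2$. So a remaining pair is linked with probability at most $\rho_0=1-(1-q)e^{-3c}$. The occupancy numbers of independent balls in bins are negatively associated \cite{DR}. Hence all remaining pairs are linked with probability at most $\rho_0^{s^2/25}$, which is at most $n^{-2s}$ for large $C$. A union bound over $U$ proves the claim.

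Assign to each $s$-clique the unique community containing at least $0.9s$ of its nodes. Adjacent cliques receive the same community, because otherwise two communities would share $0.3s$ nodes. Each clique is equal or adjacent to an $s$-subset of its community, and these subsets are connected by exchanging one node at a time. Thus $\check m=m$. Exhaustive enumeration gives the running time.
\qed
\end{proof}

\subsection{Covering densities and tractable functions}
For a function $f$ of graphs, put $\partial_ef(G)=f(G\cup\{e\})-f(G)$ and $\partial_H=\prod_{e\in H}\partial_e$. These operators commute and satisfy $\partial_H\partial_{H'}=\pm\partial_{H\cup H'}$. Moreover,
\begin{equation}
 \label{eq:Dual}
 \partial_H\bar A_F=(-1)^{|H|}\,1(H\subset F)\,\bar A_F,
\end{equation}
so they are linearly independent. We write $\cQ=\sum_H\cQ[H]\partial_H$ for an operator in their span. The operator of a random graph $\Gamma$ maps $f$ to
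\[
 \E f(\,\cdot\cup\Gamma)=\sum_H\pr(\Gamma\supset H)\,\partial_Hf .
\]
Its coefficients are the covering densities of $\Gamma$, in the terminology of \cite{KL}. One community with membership probability $x$ has operator $\cK_x=\sum_Hx^{v(H)}\partial_H$, and the mean of $f$ on $G(n,m,p,q)$ is $\E(\cK_p^mf)(X)$.

We write $\cQ=\cO(\delta)$ if
\[
 \max_{v(H)=j}|\cQ[H]|=O(\delta n^{-j/2})\qquad\text{for every fixed }j.
\]
A graph of bounded size is a union $H\cup H'$ in boundedly many ways, and $v(H\cup H')\le v(H)+v(H')$. Therefore $\cO(\delta)\cO(\delta')=\cO(\delta\delta')$.

Fix $\epsilon_0\in(0,1/2)$. For a set $R$ of root nodes, put $v_R(H)=|V(H)\setminus R|$. A \emph{rooted union} is a random graph
\[
 \Gamma=\Gamma_0\cup\tbinom{W_1}2\cup\dots\cup\tbinom{W_l}2,\qquad l\ge0,
\]
in which $\Gamma_0\subset\binom R2$ and the traces $W_k\cap R$ are deterministic, and each node outside $R$ joins each $W_k$ independently with a probability $x$ such that $lx\le n^{-1/2-\epsilon_0}$. Clearly
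\begin{equation}
 \label{eq:Cover}
 \pr(\Gamma\supset H)\le(lx)^{v_R(H)}.
\end{equation}
An operator is \emph{admissible} if it is a signed mixture, of total absolute weight $n^{O(1)}$, of operators of rooted unions with at most three roots.

\begin{theorem}
\label{the:Principle}
Assume $q>0$ and $\PC_q$. If $\cQ=\cO(\delta)$ is admissible and $f$ is tractable, then $\E(\cQ f)(X)=O(\delta+n^{-C})$ for every constant $C$.
\end{theorem}

The proof uses two lemmas. In both we assume $\PC_q$ and $|R|\le3$, and for $S\subset[n]\setminus R$ we write $\Gamma_S=\binom{S\cup R}2\setminus\binom R2$. Let $\hat f(H)$ be the coefficient of $f$ in the orthonormal basis $\phi_H(X)=\prod_{e\in H}(X_e-q)/\sqrt{q(1-q)}$. With $\kappa=\sqrt{(1-q)/q}$ we have $\E\partial_Hf(X)=\kappa^{|H|}\hat f(H)$. For $|f|\le1$ and fixed $j$, Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}
 \label{eq:Parseval}
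 \sum_{v(H)=j}|\E\partial_Hf(X)|=O(n^{j/2}).
\end{equation}

\begin{mylemma}
\label{lem:Rooted}
Let $S$ be a uniformly random subset of $[n]\setminus R$ of size $s\le n^{1/2-\epsilon}$, where $\epsilon>0$. Then $\E f(X\cup\Gamma_S)-\E f(X)\to0$ for every tractable $f$.
\end{mylemma}
\begin{proof}
Let $\Xi$ be the set of links meeting $R$, and let $N$ be the set of nodes outside $R$ which are linked to every root. The likelihood ratio of $\Xi$ under $X\cup\Gamma_S$ and under $X$ is $q^{-s|R|}\pr_S(S\subset N)$. With $S'$ an independent copy of $S$, its second moment is
\[
 \E q^{-|R||S\cap S'|}\le\exp\big(q^{-3}s^2/(n-3)\big)\to1.
\]
So the two laws of $\Xi$ have total variation distance $o(1)$. Also $|N|\ge q^3n/2$ with high probability.

Given such a value of $\Xi$, the planted set is a uniform $s$-subset of $N$. The two conditional laws of the graph therefore differ only by a clique planted uniformly in $N$. Fixing $\Xi$ and generating the other pairs outside $\binom N2$ at random turns $f$ into a tractable function of a graph on $N$, to which $\PC_q$ applies.
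\qed
\end{proof}

The proof of the next lemma follows the method of Nagda and Raghavendra \cite{NR}: remove the low-order terms, resample nodes, and use hypercontractivity.

\begin{mylemma}
\label{lem:Tail}
Let $C>0$, let $d>4C/\epsilon_0$ be a fixed integer, and let $t\le n^{-1/2-\epsilon_0}$. For every tractable $f$,
\[
 \Delta:=\sum_{H:\ v_R(H)>d,\ H\cap\binom R2=\emptyset}t^{v_R(H)}\,\E\partial_Hf(X)\ =\ O(n^{-C}).
\]
\end{mylemma}
\begin{proof}
We may resample the pairs within $R$ and randomly permute the other nodes before applying $f$, since this does not change $\Delta$. So assume that $f$ ignores $\binom R2$ and is invariant under permutations of $[n]\setminus R$. Put $\tau=n^{-1/2-\epsilon_0/2}$ and $z=t/\tau$. Then $z^d\ll n^{-2C}$.

Let $U$ contain each non-root node independently with probability $z$. Let $\cN f$ be the expected value of $f$ after all pairs not contained in $U\cup R$ have been resampled with link probability $q$. Then $\cN\phi_H=z^{v_R(H)}\phi_H$. Define
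\[
 g=\sum_{v_R(H)>d}z^{v_R(H)}\hat f(H)\phi_H=\cN f-g_0 ,
\]
where $g_0$ consists of the $n^{O(1)}$ terms of $\cN f$ with $v_R(H)\le d$. We have $|g|\le n^{O(1)}$ and $\E g(X)^2\le z^{2d}$. By averaging independent runs of $\cN f$ and storing the coefficients of $g_0$, a circuit of polynomial size computes $g$ within $n^{-C}/100$ with probability $1-o(1)$ on every input.

Suppose that $|\Delta|>n^{-C}$ along a subsequence. If $S$ contains each non-root node independently with probability $\tau$, then $\E g(X\cup\Gamma_S)=\Delta$, and $|S|>2n\tau$ has probability $n^{-\omega(1)}$. Hence there is $s\le2n\tau$ such that $|\E g(X\cup\Gamma_S)|\ge n^{-C}/2$ for one, and by symmetry for every, set $S$ of size $s$.

Fix such a set and write $g(\,\cdot\cup\Gamma_S)=g_1+g_2$, where $g_1$ contains the basis functions with $v_R(H)\le d$ and $g_2$ the rest. The function $g_0(\,\cdot\cup\Gamma_S)$ contributes only to $g_1$. With $f_U=f(\,\cdot\cup\Gamma_{S\cap U})$, the coefficient of $\phi_H$ in $(\cN f)(\,\cdot\cup\Gamma_S)$ is
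\[
 \E_U\big[1(V(H)\subset U\cup R)\,\hat f_U(H)\big].
\]
Its square is at most $z^{v_R(H)}\E_U\hat f_U(H)^2$. Therefore $\E g_2(X)^2\le z^d$.

The polynomial $g_1$ has degree at most $\binom{d+3}2$, and $\E g_1^2\ge(\E g_1)^2\ge n^{-2C}/4$. By hypercontractivity \cite[Ch.~10]{OD}, $\E g_1^4\le C'(\E g_1^2)^2$ for a constant depending only on the degree and on $q$. The Paley--Zygmund inequality gives $\pr(|g_1|\ge n^{-C}/4)\ge c_0$ for a constant $c_0>0$.

Consider the test which accepts when the computed value of $|g|$ exceeds $n^{-C}/8$. It accepts $X$ with probability $o(1)$, and $X\cup\Gamma_S$ with probability at least $c_0-o(1)$. This contradicts Lemma~\ref{lem:Rooted}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Principle}]
By \eqref{eq:Parseval}, the terms of $\cQ$ with $v(H)\le d$ contribute $O(\delta)$ for any fixed $d$. It is therefore enough to prove, for every $C$ and all large enough $d$, that rooted unions with $|R|\le3$ satisfy
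\begin{equation}
 \label{eq:Truncation}
 \sum_{v(H)>d}\pr(\Gamma\supset H)\,\E\partial_Hf(X)=O(n^{-C}).
\end{equation}
We may assume that $lx>0$ and $\Gamma_0=\Gamma\cap\binom R2$. Let $\Gamma^*$ be distributed as $\Gamma$ conditioned on every non-root node joining at least one $W_k$. Independently, let $S$ contain each non-root node with probability $t=1-(1-x)^l\le lx$. Then $\Gamma$ has the law of the subgraph of $\Gamma^*$ induced by $S\cup R$.

Given $\Gamma^*$, put $f^*(Y)=\E f(\Gamma_0\cup Y')$, where $Y'$ agrees with $Y$ on the pairs of $\Gamma^*\setminus\Gamma_0$ and is a fresh background elsewhere. This function is tractable. For $H$ disjoint from $\binom R2$,
\[
 \E\partial_Hf^*(X)=1(H\subset\Gamma^*)\sum_{H_0\subset\Gamma_0}\E\partial_{H\cup H_0}f(X).
\]
Apply Lemma~\ref{lem:Tail} to $f^*$ and average over $\Gamma^*$. This proves \eqref{eq:Truncation} with $v_R(H)$ in place of $v(H)$. The terms by which the two sums differ have $d<v(H)\le d+3$. By \eqref{eq:Cover} and \eqref{eq:Parseval} they contribute $O(n^{3/2-\epsilon_0(d-2)})$, which is $O(n^{-C})$ for large $d$.
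\qed
\end{proof}

\subsection{The score seen by fast algorithms}
In this subsection we assume the intermediate regime and treat two cases together:
\begin{enumerate}
\item[(T)] $f$ is tractable, $q>0$, and $\PC_q$ holds. We put $[f]=1$.
\item[(P)] $f$ is a polynomial of degree at most a constant $D$, and $q\ge0$. We put $[f]=\|f\|$, the norm being taken under $\pr_0$.
\end{enumerate}

\begin{theorem}
\label{the:Score}
In both cases,
\[
 \E_1f-\E_0f \ = \ \sigma^{-1}\big(\E_0[fZ]+o([f])\big).
\]
\end{theorem}

Write $\cK=\cK_p$, $L=\lceil\log n\rceil$ and $\theta=L\eta$. Then $p^{1/2}\ll\eta\ll\theta\ll1$. With $\epsilon_0=\epsilon/3$, rooted unions of at most $L+1$ communities with $x\le p$ are allowed. By \eqref{eq:Cover},
\begin{equation}
 \label{eq:Power}
 \cK^l=1+\cO(\theta^2)\qquad\text{for }l\le L.
\end{equation}
We set $L$ communities aside. Let $\E_-$ refer to $G(n,m-L,p,q)$, and put $\av{\cQ}=\E_-(\cQ f)$. The first lemma expresses multiplication by $y_J$ in terms of the operators $\partial_H$.

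\begin{mylemma}
\label{lem:Multiplier}
For graphs $J$ and $H$ of bounded size, put $R=V(J)$ and
\[
 c_J(H)=\sum_{F\subset H}(-1)^{|F|}\,\frac{\E_0[y_J\bar A_F]}{\E_-\bar A_F}.
\]
\begin{enumerate}[(i)]
\item In case (P), $\E_0[y_Jf]=\sum_{|H|\le D}c_J(H)\av{\partial_H}$.
\item $c_J(H)=0$ unless $V(H)\supset R$.
\item $c_J(H)=\rho^{|J|}1(H=J)+O(\theta)$.
\item There is a signed mixture $\cQ_J$, of bounded total weight, of operators of unions rooted at $R$, such that $\E_0[y_Jf]=\av{\cQ_J}+O(n^{-\omega(1)})$ for all $|f|\le1$.
\item $\cQ_J[H]=c_J(H)+O(n^{-\omega(1)})$, and $c_J(H)=O((Lp)^{v_R(H)})$.
\end{enumerate}
\end{mylemma}
\begin{proof}
By \eqref{eq:Dual} and M\"obius inversion, (i) holds for $f=\bar A_F$ with $|F|\le D$. These functions span the polynomials of degree at most $D$.

If $i\in R\setminus V(F)$, then $E_iy_J=0$ implies $\E_0[y_J\bar A_F]=0$. This proves (ii).

By Lemma~\ref{lem:Local}, the ratio in the definition of $c_J(H)$ equals $(-\rho)^{|J|}1(J\subset F)+O(p^{1/2})$. This proves (iii).

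For (iv), note that $y_J$ is a linear combination, of bounded total weight, of the variables $(\prod_{i\in I}E_i)\bar A_F$ with $I\subset R$ and $F\subset J$. Such a variable equals
\[
 (1-q)^{|F\setminus F'|}\prod_{e\in F'}(1-X_e)\prod_{k=1}^m\big(1-\psi(W_k\cap R)\big).
\]
Here $F'$ consists of the pairs of $F$ disjoint from $I$, and $\psi$ is the conditional probability that a community covers a pair of $F$, given its trace on $R\setminus I$. Thus $\psi\ge0$ and $\E\psi\le|F|p^2$. For a single community $W$, define $\Psi f=\E[\psi(W\cap R)f(\,\cdot\cup\binom W2)]$. Every function $g$ satisfies $\E[(1-X_e)g(X)]=\E((1-q-q\partial_e)g)(X)$, also conditionally on the other coordinates of $X$. So the expected product of our variable with $f$ is $\E(\cQ f)(X)$, where
\[
 \cQ=(1-q)^{|F\setminus F'|}\prod_{e\in F'}(1-q-q\partial_e)\ \sum_{r=0}^m\binom mr(-\Psi)^r\cK^{m-r}.
\]
The $r$-th term of the sum has total weight at most $(|F|mp^2)^r/r!$. The terms with $r>L$ therefore have total weight $n^{-\omega(1)}$. From the other terms we extract the factor $\cK^{m-L}$. After conditioning on the traces on $R$, what remains is a signed mixture of rooted unions of $L$ communities, of bounded total weight. This proves (iv).

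Applying (iv) to the functions $\bar A_F$ and inverting as in (i) gives the first part of (v). The second part then follows from \eqref{eq:Cover}.
\qed
\end{proof}

The next lemma replaces Parseval's identity when there is no background. Lower bounds on $\|f\|$ by orthogonal expansion in the underlying independent variables appear, for other models, in \cite{SW,SoW}.

\begin{mylemma}
\label{lem:Riesz}
In case (P), $\sum_H\av{\partial_H}^2=O(\|f\|^2)$.
\end{mylemma}
\begin{proof}
Only graphs with at most $D$ links contribute. Consider the matrix $c_J(H)-\rho^{|J|}1(H=J)$ indexed by these graphs, and split it into boundedly many blocks according to $v(J)$ and $w=v(H)-v(J)$. We use Lemma~\ref{lem:Multiplier}(ii), (iii) and (v). Blocks with $w<0$ vanish. For $w=0$ the absolute row and column sums are $O(\theta)$. For $w\ge1$ they are $O((nLp)^w)$ and $O((Lp)^w)$, respectively.

The spectral norm is at most the geometric mean of the largest absolute row sum and the largest absolute column sum, so each block has norm $O(\theta)$. Hence the matrix $(c_J(H))$ has a bounded inverse, and Lemma~\ref{lem:Multiplier}(i) gives
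\[
 \sum_H\av{\partial_H}^2=O\Big(\sum_{|J|\le D}(\E_0[y_Jf])^2\Big).
\]
Variables $y_J$ with different node sets are orthogonal. Their Gram matrix is thus block diagonal with bounded blocks, and the last sum is $O(\|f\|^2)$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Score}]
For $\delta\ge n^{-10}$ we have
\begin{equation}
 \label{eq:Rule}
 \cQ=\cO(\delta)\quad\Longrightarrow\quad\av{\cQ}=O(\delta[f]).
\end{equation}
In case (T) this holds for admissible $\cQ$, by Theorem~\ref{the:Principle} applied to the tractable function $\cK^{m-L}f$. In case (P) it holds for all $\cQ$, by Lemma~\ref{lem:Riesz} and the Cauchy--Schwarz inequality.

Let $\cS$ and $\cT$ be the sums of $\partial_H$ over all 2-stars and over all triangles. Both are admissible and $\cO(n^{3/2})$. The derivative $\cK'_x$ is the sum over $i$ of the difference between the operators of a community conditioned to contain $i$ and one conditioned to avoid $i$. The second derivative has a similar form with two roots. Root sets can be enlarged by conditioning on traces. This shows that all operators used below in case (T) are admissible.

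\emph{Step 1: adding a community.} Let $F(x)=\E(\cK_x^{m+1}f)(X)$, so that $\E_1f=F(p_1)$. For $x\in[p_1,p]$, both $x\cK'_x$ and $x^2\cK''_x$ are $\cO(\eta^2)$. Since $m\eta^2\gg1$,
\[
 x^2F''(x)=\E(\cQ\,\cK_x^{m-1}f)(X),\qquad
 \cQ=(m+1)x^2\big(m(\cK'_x)^2+\cK''_x\cK_x\big)=\cO(m^2\eta^4).
\]
We claim that $x^2F''(x)=O(m^2\eta^4[f])$. In case (T) this follows from Theorem~\ref{the:Principle}.

In case (P), the operators $\partial_H$ with $v(H)>2D$ annihilate $f$ and span an ideal. Modulo this ideal, the norm $\max_H|\cQ[H]|n^{v(H)/2}$ is submultiplicative up to a constant. A geometric series shows that $\cK$ has an inverse which is $\cO(1)$. Hence $\cK_x\cK^{-1}=1+\cO(1/m)$, and the binomial theorem and \eqref{eq:Power} give $\cK_x^{m-1}=\cK^{m-L}\cO(1)$. The claim now follows from \eqref{eq:Rule}.

We have $(m+1)(p_1-p)=-\frac p2(1+O(1/m))$. So Taylor's formula and \eqref{eq:Rule} give
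\[
 \E_1f-\E_0f=\big\langle\cK^L\big(\cK-1-\tfrac p2\cK'_p\big)\big\rangle+O(\eta^4[f]).
\]
The terms with two nodes cancel:
\[
 \cK-1-\tfrac p2\cK'_p=\sum_{H\ne\emptyset}\Big(1-\frac{v(H)}2\Big)p^{v(H)}\partial_H=-\frac{p^3}2(\cS+\cT)+\cO(\eta^4).
\]
Together with \eqref{eq:Power} and \eqref{eq:Rule}, this yields
\begin{equation}
 \label{eq:Step1}
 \E_1f-\E_0f=-\frac{p^3}2\big(\av{\cS}+\av{\cT}+o(n^{3/2}[f])\big).
\end{equation}

\emph{Step 2: 2-stars are masked by the fluctuations of $|V_i|$.} Put
\[
 U=\sum_i\sum_{k\ne l}(B_{ik}-p)(B_{il}-p).
\]
Then $\|U\|=O(n^{1/2}mp)=o(n^{3/2})$, because $m\ll n^2$. For a single community $W$, let
\[
 \cM_if=\E\big[(1(i\in W)-p)f(\,\cdot\cup\tbinom W2)\big]=(1-p)\sum_{H:\,i\in V(H)}p^{v(H)}\partial_Hf.
\]
By independence of the communities, $\E_0[Uf]=m(m-1)\av{\cK^{L-2}\sum_i\cM_i^2}$.

Expand $\cM_i^2$ over ordered pairs $(H,H')$ of graphs containing $i$. Summed over $i$, the pairs of single links give $(1-p)^2p^4(2\cS-2\sum_e\partial_e)$, and $\sum_e\partial_e=\cO(n)$. Every other pair has $v:=v(H)+v(H')\ge5$ and $v(H\cup H')\le v-1$, so that
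\[
 p^{v-4}\,n^{v(H\cup H')/2}\le\eta^{v-4}n^{3/2}\le\eta n^{3/2}.
\]
As $n\ll\eta n^{3/2}$, we obtain $\sum_i\cM_i^2=(1-p)^2p^4(2\cS+\cO(\eta n^{3/2}))$. Now $m^2p^4\to c^2>0$ and $|\E_0[Uf]|\le\|U\|[f]$. Hence \eqref{eq:Power} and \eqref{eq:Rule} give
\begin{equation}
 \label{eq:Step2}
 \av{\cS}=o(n^{3/2}[f]).
\end{equation}

\emph{Step 3: triangles.} Let $c(H)$ be the sum of $c_J(H)$ over all triangles $J$. By Lemma~\ref{lem:Multiplier}, $c(H)$ vanishes for $v(H)\le2$, equals $\rho^3\cT[H]+O(\theta)$ for $v(H)=3$, and is $O((Lp)^{v(H)-3})$ for larger fixed $v(H)$. Thus both $\sum_Hc(H)\partial_H$ and the admissible operator $\sum_J\cQ_J$ equal $\rho^3\cT+\cO(\theta n^{3/2})$. Using part (i) of the lemma in case (P) and part (iv) in case (T), we obtain
\begin{equation}
 \label{eq:Step3}
 \sum_{J\text{ triangle}}\E_0[y_Jf]=\rho^3\av{\cT}+o(n^{3/2}[f]).
\end{equation}

Insert \eqref{eq:Step2} and \eqref{eq:Step3} into \eqref{eq:Step1}. The theorem follows from \eqref{eq:Z}, because $\|Z\|=O(1)$ and
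\[
 \frac{p^3}{2\rho^3}\Big(\tbinom n3\rho^3(1-\rho)^3\Big)^{1/2}\sim\sigma^{-1}.
\]
\qed
\end{proof}

\subsection{Proofs of Theorems \ref{the:LAN}, \ref{the:Minimax}, and \ref{the:Poly}}
In the intermediate regime $1\ll\sigma\ll m$. For $i=O(\sigma)$, the parameters $(m_i,p_i)$ are therefore again in this regime, and their value of \eqref{eq:Sigma} is asymptotic to $\sigma$. So Theorem~\ref{the:Score} applies uniformly to the steps from $\pr_i$ to $\pr_{i+1}$. Let $Z_i$ be the variable \eqref{eq:Z} of the $i$-th model.

\begin{proof}[of Theorem~\ref{the:LAN}]
For $i$ between $0$ and $j$, put $h_i=i/\sigma$ and
\[
 f_i=f\,1(|\hat Z|\le M)\exp\big((h_j-h_i)\hat Z-(h_j^2-h_i^2)/2\big).
\]
Since $\hat Z$ is a function of the three subgraph counts, the $f_i$ are bounded multiples of tractable functions, with a common bound on circuit size. Theorem~\ref{the:Score} gives
\[
 \E_{i+1}f_{i+1}-\E_if_{i+1}=\sigma^{-1}\big(\E_i[f_{i+1}Z_i]+o(1)\big).
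\]
Expanding the exponential gives
\[
 \E_if_{i+1}-\E_if_i=-\sigma^{-1}\E_i[f_{i+1}(\hat Z-h_i)]+O(\sigma^{-2}).
\]
Under $\pr_i$, the variable $f_{i+1}(Z_i-\hat Z+h_i)$ is bounded in $L^2$, and it tends to zero in probability by Lemma~\ref{lem:Linear}. Its mean is therefore $o(1)$. Hence $\E_{i+1}f_{i+1}-\E_if_i=o(1/\sigma)$, uniformly in $i$. Summing over $O(\sigma)$ steps yields $\E_jf_j=\E_0f_0+o(1)$. Since $h_j\to h$, this proves \eqref{eq:LAN}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Minimax}]
(i) Fix $a\ge0$ and $\Lambda>0$. Put $M=\Lambda+\sqrt\Lambda$ and $Y=(\tilde m-m)/\sigma$. Let $j(h)$ be $h\sigma$ rounded towards zero, and consider the average coverage
\[
 P(a)=\frac1{2\Lambda}\int_{-\Lambda}^\Lambda\pr_{j(h)}\big(|\tilde m-m_{j(h)}|\le a\sigma\big)\,dh.
\]
By Theorems~\ref{the:Moment} and \ref{the:LAN} and bounded convergence, $P(a)$ is at most
\[
 \frac1{2\Lambda}\,\E_0\bigg[\frac{1(|\hat Z|\le M)}{\varphi(\hat Z)}\int_{|h-Y|\le a+1/\sigma}\varphi(\hat Z-h)\,dh\bigg]+\pr(|\xi|>\sqrt\Lambda)+o(1).
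\]
The inner integral is at most $\pr(|\xi|\le a+1/\sigma)$, whatever the value of $Y$. Also $\E_0[1(|\hat Z|\le M)/\varphi(\hat Z)]\to2M$. Thus
\[
 \limsup_{\Lambda\to\infty}\ \limsup_{n\to\infty}P(a)\le\pr(|\xi|\le a).
\]
The maximum risk is at least the average risk $\ell(0)+\int_0^\infty(1-P(a))\,d\ell(a)$, so the lower bound follows from Fatou's lemma. Equality for $\hat m$ follows from Theorem~\ref{the:Moment}(ii).

(ii) Let $f$ be the probability that the test decides for $\pr_j$. By \eqref{eq:LAN},
\[
 \E_jf-\E_0f\le\E_0\big[1(|\hat Z|\le M)(e^{h\hat Z-h^2/2}-1)_+\big]+\pr_j(|\hat Z|>M)+o(1).
\]
As $n\to\infty$ and then $M\to\infty$, the right side tends to $1-2\Phi(-|h|/2)$. The claim about $\hat m$ again follows from Theorem~\ref{the:Moment}(ii).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Poly}]
Apply Theorem~\ref{the:Score} to $f-\E_0f$. Since $\|Z\|\to1$, the Cauchy--Schwarz inequality gives the first bound. Let $r^2$ be the maximum in the second bound, and put $j=\lfloor\Lambda\sigma\rfloor$. Under each of $\pr_0,\dots,\pr_j$, the absolute bias and the standard deviation of $f$ are at most $r$. Applying the first bound to each step gives
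\[
 j-2r\ \le\ \E_jf-\E_0f\ \le\ (1+o(1))\,jr/\sigma,
\]
and the claim follows by solving for $r$.
\qed
\end{proof}

\subsection{Proof of Theorem \ref{the:Weights}}
Put $p=m^{-1/2}$ and $\eta=p\sqrt n$.

\begin{proof}[of Theorem~\ref{the:Weights}(i)]
Let $u=(1-q)e^{-\pi_2}$ and $\tilde\chi_F=\prod_{e\in F}(1-\bar A_e/u)$. Let $Y$ be the average of $\tilde\chi_K$ over all complete graphs $K$ on $r$ nodes. It suffices to show that $p^{2-r}Y\to\pi_r$ in probability, since the same argument applies to $\pi'$.

Condition on the weights. Outside an event of arbitrarily small probability, their empirical moments of orders $2$ and $r$ are within $O(p)$ of $\pi_2$ and $\pi_r$. For $F$ of bounded size,
\[
 \frac{\E\bar A_F}{u^{|F|}}=e^{|F|\pi_2}\prod_{k=1}^m\Big(1+\sum_{\emptyset\ne H\subset F}(-1)^{|H|}(w_kp)^{v(H)}\Big)=\prod_{\emptyset\ne H\subset F}(1+\lambda_H),
\]
where the last equality defines $\lambda_H$. Take logarithms, expand them in series, and group products of terms by the union of their graphs. This shows that $\lambda_H=O(p)$ for a single link, that $\lambda_H=O(p^{v(H)-2})$ otherwise, and that $\lambda_K=(-1)^{|K|}(\pi_r+o(1))p^{r-2}$. For disjoint $F$ and $F'$, inclusion--exclusion gives
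\begin{equation}
 \label{eq:Families}
 \E[\tilde\chi_F\bar A_{F'}]=(-1)^{|F|}u^{|F'|}\sum_{\cC}\prod_{H\in\cC}\lambda_H,
\end{equation}
where $\cC$ ranges over the families of nonempty subsets of $F\cup F'$ whose union contains $F$.

Put $g(1)=1/2$ and $g(x)=(x-1)/(x+1)$ for $x\ge2$. Let each $H\in\cC$ give the charge $g(v(H)-1)$ to each of its nodes. The term of $\cC$ in \eqref{eq:Families} is $O(p^s)$, where $s$ is the total charge.

Suppose that a node meets $r-1$ links of $F$. The members of $\cC$ containing it have $x_1+1,\dots,x_t+1$ nodes, with $\sum_ix_i\ge r-1$. The function $g$ increases for $x\ge2$. The sequence $g(x)/x$ is nonincreasing, and its only tie is between $x=2$ and $x=3$. It follows that the node has charge at least $g(r-1)=1-2/r$, with strict inequality if $t\ge2$.

For $F=K$ and $F'=\emptyset$, every family other than $\{K\}$ has a node lying in two members, and hence has total charge above $r-2$. So $\E Y=(\pi_r+o(1))p^{r-2}$.

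Now let $K$ and $K'$ share $i\ge1$ nodes. Then $\tilde\chi_K\tilde\chi_{K'}$ is a bounded linear combination of the variables $\tilde\chi_{K\triangle K'}\bar A_{F'}$ with $F'\subset K\cap K'$. Each of the $2(r-i)$ unshared nodes meets $r-1$ links of $K\triangle K'$. Complete graphs on disjoint node sets are independent given the weights. Therefore
\[
 \Var Y=\sum_{i=1}^rO\big(n^{-i}p^{2(r-i)(1-2/r)}\big)=p^{2(r-2)}\sum_{i=1}^rO\big((m^{1-2/r}/n)^i\big),
\]
and Chebyshev's inequality completes the proof.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{the:Weights}(ii)]
One attribute has operator $\cK_\pi=\int\cK_{wp}\,\pi(dw)$. Because $m\gg n^{r/(r-2)}$, the difference
\[
 \cK_\pi-\cK_{\pi'}=\sum_{v(H)\ge r}(\pi_{v(H)}-\pi'_{v(H)})\,p^{v(H)}\partial_H
\]
is admissible for a small enough $\epsilon_0$, and it is $\cO(\eta^r)$. If $f$ is tractable, then so is $\cK_\pi^k\cK_{\pi'}^{m-1-k}f$, since a community can be generated by drawing its size and then a uniform set of that size. We replace the attributes one at a time and apply Theorem~\ref{the:Principle} at each step. This gives
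\[
 \E(\cK_\pi^mf)(X)-\E(\cK_{\pi'}^mf)(X)=O(m\eta^r)+o(1).
\]
Finally, $m\eta^r=(n/m^{1-2/r})^{r/2}\to0$.
\qed
\end{proof}

\section{Conclusions}
\label{sec:Conclusions}

For $m=n^\gamma$ with $1<\gamma<2$, a dense random intersection graph determines the number of its communities exactly. Under the planted clique hypothesis, and in the presence of background links, a polynomial-time algorithm can nevertheless estimate this number no better than by counting links, 2-stars and triangles. In terms of sampling, about $m^{1/3}$ nodes suffice for a consistent estimate and about $m^{1/2}$ for an exact answer, whereas an exact answer in polynomial time requires $m^{1-o(1)}$ nodes.

For the pure model $q=0$ our lower bound covers polynomials of bounded degree, and we do not know a reduction from planted clique that extends it to all fast algorithms. The optimal constants for an unknown background density and for the thinned communities of \cite{KLL} also remain open.

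\end{document}
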